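# The Critical Smoothing Scale of $L_{1/2}$ Regularization for Pi-sigma Networks

Claude

*Autonomous unpublished manuscript*

Abstract: ***In this paper we ask whether smoothing $L_{1/2}$ regularization selects the same Pi-sigma network as the exact penalty when there are more summation nodes than the data need. For $N$ nodes and smoothing parameter $a\to0$, the answer is decided by $\tau=\lim Na^{3/2}$. If $\tau=0$, the optimal networks for both penalties solve the same limit problem and, after pruning, have degree bounded independently of $N$. If $\tau>0$, then for almost every training set the smoothed optimal networks have no polynomial limit. For finite $\tau$ they acquire an exponential factor, which we compute, and which is carried entirely by the weights that pruning deletes. We also determine the limiting penalty in function space. For fixed $a$, however small, it is finite on the Laguerre–Pólya class, whereas the exact penalty admits only products whose input weights have summable square roots.***

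Keywords: Pi-sigma network, smoothing $L_{1/2}$ regularization, pruning, representation cost, Laguerre–Pólya class, convergence

## 1. Introduction

A Pi-sigma network [1] multiplies $N$ affine functions of its input and passes the product through a transfer function. The right order $N$ is rarely known, so it is natural to take $N$ large and let a penalty remove what is not needed. The $L_{1/2}$ penalty [2] promotes sparsity but is singular at zero. Wu et al. [3] replaced the absolute value by a quartic on an interval $[-a,a]$. Mohamed et al. [4] used this smoothing, together with momentum, for Pi-sigma networks, and Fan et al. [5] treated a related smoothed penalty. The analysis in these works concerns convergence of training for fixed $N$ and $a$.

Smoothing error has been studied for a fixed number of variables. Chen, Xu and Ye [6] proved that the entries of local minimizers of $\ell_2$–$\ell_p$ problems, exact or smoothed, are separated into small and large ones by a gap. Lu [7] treated general smooth losses. In a Pi-sigma network, however, the small entries of $N$ nodes act together in one product. The uniform error $O(N\sqrt a)$ of the smoothed penalty is negligible only for $a=o(N^{-2})$.

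A second line of work describes a weight penalty by the cost it induces on functions; see [8] for wide ReLU networks and [9] for a general framework. For deep networks, Jacot [10] subtracts a term proportional to the depth and studies the remainder. We borrow this normalization. Limits of products of real affine functions are classical [11, 12], and our splitting of a product into a head and a tail comes from that theory. To our knowledge, the cost of these limits and its dependence on smoothing have not been determined before.

In this paper we show that the sharp condition for smoothing to be harmless is
$$a=o(N^{-2/3}).$$
A superfluous node must become constant, since a zero node would destroy the product. Under smoothing it retains input weights of order $a^{3/2}$. These are far below the threshold $a$, but they are asymptotically equal in all superfluous nodes, and together they build an exponential.

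Section 2 describes the model. Section 3 states the results, which are proved in Section 4. Section 5 concludes.

## 2. Pi-sigma networks with smoothing $L_{1/2}$ regularization

### 2.1. Error function and pruning

Let $x\in\mathbb R^d$, $p=d+1$ and $\xi=(1,x)$. Node $i$ has weights $\omega_i=(b_i,w_i)\in\mathbb R^p$ and computes $\ell_i(x)=\omega_i\cdot\xi$. The network output is $g(P(x))$, where $P=\prod_{i=1}^N\ell_i$. We write $|\cdot|$ for the Euclidean norm.

Given samples $\{x^j,o^j\}_{j=1}^J$ and $\lambda>0$, put $g_j(t)=\frac12(o^j-g(t))^2$. For any function $\Phi$, put
$$\tilde E(\Phi)=\sum_jg_j(\Phi(x^j)),\qquad \mu_j(\Phi)=-\lambda^{-1}\Phi(x^j)\,g_j'(\Phi(x^j)).\tag{1}$$
The smoothing function is
$$f(t)=\begin{cases}|t|,&|t|\ge a,\\[2pt] -\dfrac{t^4}{8a^3}+\dfrac{3t^2}{4a}+\dfrac{3a}8,&|t|<a.\end{cases}\tag{2}$$
The constant term is printed as $3/8$ in [4], but continuity requires $3a/8$. We apply $f$ to each weight separately, biases included. Set
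$$F_a=\sqrt f-\sqrt{3a/8},\qquad F_0(t)=|t|^{1/2},\qquad\kappa=\sqrt{3/2}.$$
Throughout, $0\le a\le1/10$, and $a=0$ means the exact penalty. Up to an additive constant, the regularized error is
$$E(\omega)=\tilde E(P)+\lambda S_a(\omega),\qquad S_a(\omega)=\sum_iS_a(\omega_i),\qquad S_a(\omega_i)=\sum_kF_a(\omega_{ik})-F_a(1).\tag{3}$$
Thus a node equal to $1$ costs nothing.

A network with all $P(x^j)\neq0$ is *stationary* if
$$F_a'(\omega_{ik})=\sum_j\frac{\mu_j\,\xi^j_k}{\ell_i(x^j)}\quad\text{for all }i,k,\tag{4}$$
with $\mu=\mu(P)$. For $a>0$ this says $\nabla E=0$. For $a=0$ we require (4) only at the nonzero weights.

*Pruning* sets every weight of modulus less than $a$ to zero. It turns $\ell_i$ and $P$ into $\hat\ell_i$ and $\hat P$.

### 2.2. Limit functions and their cost

Let $N\to\infty$ through any infinite set of integers, with $a=a_N$ and with the data and $\lambda$ fixed. For networks $\omega^N$ with $N$ nodes we write $P_N$, $\hat P_N$ and $S_N=S_{a_N}(\omega^N)$. Convergence of functions is uniform on compact subsets of $\mathbb R^d$. Define
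$$\operatorname{cost}(\Phi)=\inf\{\liminf S_N:\ P_N\to\Phi\}.$$

Put $r(\omega_i)=\sum_k|\omega_{ik}|^{1/2}$. Let $\mathcal L$ be the class of functions
$$q=c\prod_{i\ge1}\ell_i,\qquad c\ne0,\quad r(\omega_i)=1,\quad b_i\ge0,\quad\sum_{i,k}|w_{ik}|^{1/2}<\infty,\tag{5}$$
and put $H(q)=|c|$. The product converges because $b_i^{1/2}=1-\sum_k|w_{ik}|^{1/2}$. Factors equal to $1$ are allowed, so $\mathcal L$ contains every nonzero finite product of affine functions. For $\tau\in[0,\infty]$ define
$$\mathcal C_\tau(e^{u\cdot x}q)=\frac12\log H(q)+\frac{\kappa}{2\tau}|u|^2,\qquad u\in\mathbb R^d,\ q\in\mathcal L,\tag{6}$$
and let $\mathcal C_\tau=\infty$ on all other functions. For $\tau=0$ the last term means $0$ if $u=0$ and $\infty$ otherwise.

The members of the multivariate Laguerre–Pólya class [12] that do not vanish at the origin are
$$\Phi(x)=c\,e^{u\cdot x-\frac12x^TQx}\prod_{i\ge1}(1+v_i\cdot x)e^{-v_i\cdot x},\qquad c\neq0,\quad Q\succeq0,\quad\sum_i|v_i|^2<\infty.\tag{7}$$
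In (5)–(7), the zeros determine the nonconstant factors up to order and sign. Hence $|c|$, $u$ and $Q$ are well defined.

Finally, call $(q,\mu)$ a *critical pair* if $q=c\prod_{i=1}^M\ell_i$ is nonzero at every $x^j$, each $r(\omega_i)=1$, $\sum_j\mu_j=\frac12$, and (4) holds with $a=0$ at the nonzero weights.

## 3. Convergence Results

We use the following assumptions.

**Assumption (A1)** $g\in C^2(\mathbb R)$, $g'>0$, and each $o^j$ lies in $g(\mathbb R)\setminus\{g(0)\}$. We fix $\varepsilon>0$ so small that $Y=\{y\in\mathbb R^J:\sum_jg_j(y_j)\le\varepsilon\}$ is compact and contains no point with a zero coordinate.

**Assumption (A2)** The inputs are distinct, and $\|x^1\|_\infty<1$.

**Assumption (A3)** No critical pair has both $\mu=\mu(q)$ and $\sum_j\mu_jx^j=0$.

Theorem 4 shows that (A3) is generic. Theorem 1 needs none of these assumptions.

**Theorem 1.**

(i) Let $a_N\to0$ and $Na_N^{3/2}\to\tau\in[0,\infty]$. If $\Phi(x_0)\Phi(-x_0)\ne0$ for some $x_0$ with $\|x_0\|_\infty<1$, then $\operatorname{cost}(\Phi)=\mathcal C_\tau(\Phi)$.

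(ii) Let $a_N=a>0$ be fixed and let $\Phi(0)\ne0$. Then $\operatorname{cost}(\Phi)<\infty$ if and only if $\Phi$ has the form (7). In that case
$$\operatorname{cost}(\Phi)=\frac12\log|c|+\frac{\kappa\operatorname{tr}Q}{2a^{3/2}}+\sum_i\psi_a(v_i),\qquad\psi_a(v)=\min_{b>0}\Big[S_a(b,bv)-\frac12\log b\Big].\tag{8}$$

In both parts, a finite cost is attained as $\lim S_N$ for some sequence with $P_N\to\Phi$.

Part (i) covers every nonzero analytic function. For example, $e^{x_1}$, $\cos x_1$ and $e^{-|x|^2}$ have infinite cost for the exact penalty and finite cost for every fixed $a>0$.

**Theorem 2.** Let (A1) and (A2) hold and let $Na_N^{3/2}\to\tau<\infty$. Let $\omega^N$ be stationary, with $\tilde E(P_N)\le\varepsilon$ and $\sup S_N<\infty$.

(i) There is a constant $C$ such that, for large $N$, the pruned network has at most $C$ nonconstant nodes, and every weight has modulus at most $Ca_N^{3/2}$ or at least $1/C$.

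(ii) Every subsequence has a further subsequence along which $\hat P_N\to q$ and $P_N\to\Phi=e^{u\cdot x}q$, where $q$ is a polynomial and
$$u=\frac\tau\kappa\sum_j\mu_j(\Phi)\,x^j,\qquad\sum_j\mu_j(\Phi)=\frac12.\tag{9}$$
Moreover, $(q,\mu(\Phi))$ is a critical pair.

(iii) If $\tau>0$ and (A3) holds, then $\Phi(x^j)\ne q(x^j)$ for some $j$.

For a single sample, (9) gives $u=\tau x^1/\sqrt6$, whatever $g$ and $\lambda$ are.

For large $N$ and small $a$, the zero network has smaller $E$ than every network that fits the data. We therefore call a network *optimal* if it minimizes $E$ subject to $\tilde E\le\varepsilon$. Fix a product $q_0$ of $J$ affine functions with $\tilde E(q_0)=0$; one is constructed in the proof of Theorem 3. Put
$$m=\min_{y\in Y}|y_1|,\qquad A=\tfrac12\log\big(H(q_0)/m\big),\qquad G_\tau=\tilde E+\lambda\mathcal C_\tau.$$

**Theorem 3.** Let (A1) and (A2) hold, let $a_N\to0$, and let $\omega^N$ be optimal.

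(i) Suppose $Na_N^{3/2}\to\tau<\infty$ and $\lambda(A+2\tau|x^1|^2)<\varepsilon$. Then, for large $N$, the $\omega^N$ are unconstrained local minimizers of $E$ and satisfy the hypotheses of Theorem 2. Every limit of a subsequence of $P_N$ minimizes $G_\tau$ on $\{\tilde E\le\varepsilon\}$.

(ii) Suppose $\liminf Na_N^{3/2}>0$, $\lambda A<\varepsilon$, and (A3) holds. Then no subsequence of $P_N$ converges to a polynomial.

So for $a_N=o(N^{-2/3})$, including $a_N=0$, all limits are polynomial minimizers of the same functional $G_0$. At or above the scale $N^{-2/3}$, none of these minimizers is a limit.

**Theorem 4.** Let $g$ be as in (A1) and fix $\lambda>0$. If $0$ is not in the affine hull of the inputs, then (A3) holds for all targets. If the numbers $x^1_1,\dots,x^J_1$ are linearly independent over $\mathbb Q$, then (A3) holds for Lebesgue almost all targets.

The last theorem finds the same scale at finite $N$, with no bound on the penalty.

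**Theorem 5.** Let $g$ be differentiable, $a>0$ and $p\ge2J$. Let $X$ be the matrix with rows $\xi^j$, and suppose every $J\times J$ submatrix has smallest singular value at least $\sigma>0$. Put $\gamma=\sigma^2/(4pJ\|X\|^2)$, using the operator norm. Let $\omega$ be any local minimizer of $E$ with all $P(x^j)\neq0$, and let $W=\max|\omega_{ik}|$. Then either $|\ell_i(x^j)-\hat\ell_i(x^j)|>\gamma|\ell_i(x^j)|$ for some $i,j$, or
$$\max_j\left|\log\frac{P(x^j)}{\hat P(x^j)}\right|\ge\gamma N\Big(\frac aW\Big)^{3/2}.\tag{10}$$

## 4. Proofs

For a node $\theta=(b,w)$, write $s=|b|^{1/2}$ and
$$\Delta_a(\theta)=\frac{(s-1)^2}{s+1}+\sum_kF_a(w_k).$$
When $b_i\neq0$ we put $v_i=w_i/b_i$. The superscript $N$ is omitted where this causes no confusion.

**Lemma 6.**

(a) *If $a>0$, then $F_a\in C^2$, and $F_a'(t)=a^{-3/2}\chi(t/a)\,t$ for $|t|\le a$, where $\chi$ is continuous and $\frac12\le\chi\le\chi(0)=\kappa$.*

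(b) *For all $t$,*
$$|t|^{1/2}-\sqrt a\le F_a(t)\le|t|^{1/2},\qquad t^2\le4\max(a,|t|)^{3/2}F_a(t),\qquad 2a^{3/2}F_a(t)\le\kappa t^2.$$

(c) *If $a_N\to0$ and $\epsilon_N\to0$, then uniformly for $|t|\le\epsilon_N$ and bounded $K$,*
$$Kt-F_{a_N}(t)\le(1+o(1))\,\frac{K^2a_N^{3/2}}{2\kappa}.$$

**Proof.** The two pieces of (2) agree to second order at $\pm a$. Differentiation gives
$$\chi(z)=\frac{3-z^2}{\sqrt{2(3+6z^2-z^4)}},$$
which decreases from $\kappa$ to $\frac12$ on $[0,1]$. This proves (a). Part (b) follows by integration and from $F_a(t)=|t|^{1/2}-\sqrt{3a/8}\ge\frac14|t|^{1/2}$ for $|t|\ge a$.

For (c), suppose $Kt>F_{a_N}(t)$. By (b), $|t|<4|K|\max(a_N,|t|)^{3/2}$. For large $N$ this excludes $a_N\le|t|\le\epsilon_N$, so $|t|/a_N<4|K|\sqrt{a_N}\to0$. By (a), $F_{a_N}(t)=(\kappa+o(1))t^2/(2a_N^{3/2})$, and maximizing the quadratic gives (c). ∎

**Lemma 7.** *Let $\rho=\|x_0\|_\infty<1$. There are $\delta,a_0>0$ such that, for $a\le a_0$, every node $\theta$ with affine function $\ell$ satisfies*
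$$S_a(\theta)-\tfrac12\log|\ell(x_0)|+2|x_0|^2a^{3/2}\ge\delta\Delta_a(\theta),\tag{11}$$
$$S_a(\theta)-\tfrac14\log|\ell(x_0)\ell(-x_0)|\ge\delta\Delta_a(\theta).\tag{12}$$
*For $x_0=0$ one may take $a_0=1/10$.*

**Proof.** We use
$$s-1-\log s=\int_1^s\frac{t-1}{t}\,dt\ge\frac{(s-1)^2}{2(s+1)}.\tag{13}$$
Let $U=\{\,\big||b|-1\big|<\frac12,\ \|w\|_1<\frac1{64}\}$. On $U$ we have $S_a(\theta)=s-1+\sum_kF_a(w_k)$, and
$$\tfrac14\log|\ell(x_0)\ell(-x_0)|\le\log s,\qquad\tfrac12\log|\ell(x_0)|\le\log s+\sum_k|x_{0k}||w_k|.$$
For $0\le K\le1$ and $|t|\le\frac1{64}$, Lemma 6(b) gives
$$K|t|\le\tfrac12F_a(t)+2K^2a^{3/2}.$$
Indeed, use $K|t|\le\frac18|t|^{1/2}$ if $|t|\ge a$, and $K|t|\le t^2/(8a^{3/2})+2K^2a^{3/2}$ otherwise. Together with (13), this proves (11) and (12) on $U$ with $\delta=\frac12$.

Next put $r=r(\theta)$ and $D=r-1-\frac12\log(|b|+\rho\|w\|_1)$. Since $|b|+\rho\|w\|_1\le\|\theta\|_1\le r^2$, we have $D\ge r-1-\log r\ge0$, and $D$ vanishes only at $(\pm1,0)$. Also $D$ is lower semicontinuous, and $\liminf D/r\ge1$ at infinity. Hence $D\ge2\delta(1+r)$ outside $U$, for some $\delta\in(0,\frac12]$. Both left sides are at least $D-p\sqrt a$, and $\Delta_a\le1+r$. So it suffices to take $p\sqrt{a_0}\le\delta$.

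Finally let $x_0=0$ and $a\le1/10$. If $|b|\ge a$, use (13). If $|b|<a$, then $F_a(b)-F_a(1)-\frac12\log|b|\ge\frac12\log10-1>\frac17$, while $(s-1)^2/(s+1)\le1$. Thus $\delta=\frac17$ works. ∎

**Normalization.** Suppose $\sum_i\Delta_{a_N}(\omega_i^N)\le B$. Change the signs of nodes so that all $b_i\ge0$, and write $P_N=\pm\prod\ell_i$. This preserves $S_N$ and (4). Order the nodes by decreasing $\Delta$, so that node $i$ has $\Delta\le B/i$. By Lemma 6(b), the weights are uniformly bounded. Along a subsequence, the sign is constant and
$$\omega_i^N\to\omega_i^*\ \text{ for each }i,\qquad\lim_{M\to\infty}\ \sup_N\ \max_{i>M}\big|\omega_i^N-(1,0)\big|=0.\tag{14}$$

**Lemma 8.** *Let $a_N\to0$, $Na_N^{3/2}\to\tau$, $\sup S_N<\infty$ and $\|x_0\|_\infty<1$. Assume one of the following:*

(α) *$\tau<\infty$ and $\inf_N|P_N(x_0)|>0$;*

(β) *$P_N\to\Phi$ and $\Phi(x_0)\Phi(-x_0)\ne0$.*

*Then, along a subsequence, (14) holds, $P_N\to e^{u\cdot x}q$ with $q\in\mathcal L$, and $\mathcal C_\tau(e^{u\cdot x}q)\le\liminf S_N$. The factors of $q$ are positive multiples of the $\ell_i^*$.*

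**Proof.** Sum (11) over the nodes in case (α), and (12) in case (β). For large $N$ the left sides are nonnegative and have bounded sum. Hence $\sum_i\Delta_{a_N}(\omega_i)\le B$, and we may assume (14). Each left side is also bounded, which forces $\ell_i^*(x_0)\ne0$.

Put $r_i=r(\omega_i^*)$. Then $r_i>0$ and $r_i\to1$, and Fatou's lemma gives $\sum_{i,k}|w_{ik}^*|^{1/2}\le B$. Therefore
$$\Pi=\prod_i\frac{\ell_i^*}{r_i^2}\in\mathcal L,\qquad H(\Pi)=1,\qquad\Pi(x_0)\ne0.$$
Choose $M_N\to\infty$ so slowly that
$$\prod_{i\le M_N}\frac{\ell_i}{r_i^2}\to\Pi,\qquad\sum_{i\le M_N}\big|S_{a_N}(\omega_i)-(r_i-1)\big|\to0.$$
Set
$$c_N=\prod_{i\le M_N}r_i^2\prod_{i>M_N}b_i,\qquad u_N=\sum_{i>M_N}v_i,\qquad T_N=\sum_{i>M_N}\sum_kF_{a_N}(w_{ik})\le B.$$
By (14) and Lemma 6(b), $\sum_{i>M_N}|v_i|^2\to0$. Hence
$$P_N=\pm c_Ne^{u_N\cdot x}\,(\Pi+o(1)).\tag{15}$$
Applying $t-1\ge\log t$ to $r_i$ for $i\le M_N$, and to $b_i^{1/2}$ for $i>M_N$, gives
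$$S_N\ge\tfrac12\log c_N+T_N+o(1).\tag{16}$$
If $\tau<\infty$, fix $z\in\mathbb R^d$ and apply Lemma 6(c) with $K=z_k/b_i$ and $t=w_{ik}$. Summing over $k$ and $i>M_N$ gives
$$z\cdot u_N\le T_N+\frac{\tau|z|^2}{2\kappa}+o(1).\tag{17}$$

In case (α), (17) shows that $u_N$ is bounded. Then $c_N$ is bounded above by (16), and away from zero by (15) at $x_0$. In case (β), (15) shows that $\log c_N+u_N\cdot x$ converges for all $x$ near $x_0$. In both cases we may assume $u_N\to u$ and $c_N\to c>0$, and we take $q=\pm c\,\Pi$.

For $\tau<\infty$, taking the supremum over $z$ in the limit of (17) yields $\liminf T_N\ge\kappa|u|^2/(2\tau)$. In particular $u=0$ if $\tau=0$. For $\tau=\infty$ we use $T_N\ge0$. Now (16) completes the proof. ∎

**Proof of Theorem 1.** Both constructions use a block of $n$ nodes equal to $c^{1/n}(1+u\cdot x/n)$, where $c>0$. Its product tends to $ce^{u\cdot x}$. By Lemma 6(b), for large $n$ its contribution to $S_a$ is at most
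$$n\big(c^{1/(2n)}-1\big)+\frac{\kappa c^{2/n}|u|^2}{2na^{3/2}},\tag{18}$$
where the last term is absent if $u=0$. The first term tends to $\frac12\log c$. A negative sign can be placed in any one node at no cost.

(i) Lemma 8(β), applied to a subsequence realizing $\liminf S_N$, gives $\operatorname{cost}\ge\mathcal C_\tau$.

Conversely, let $\mathcal C_\tau(e^{u\cdot x}q)<\infty$, with $q$ as in (5). Use the first $\lfloor\sqrt N\rfloor$ factors of $q$ as nodes, and let the remaining nodes form a block for $|c|e^{u\cdot x}$. A node with $r=1$ has an entry of modulus at least $p^{-2}$, so its $S_a$ is nonpositive once $a\le p^{-2}$. By (18), $\limsup S_N\le\mathcal C_\tau(e^{u\cdot x}q)$.

(ii) Let $P_N\to\Phi$ with $\sup S_N<\infty$. We have
$$S_N-\tfrac12\log|P_N(0)|=\sum_i\Big[S_a(\omega_i)-\tfrac12\log|b_i|\Big].\tag{19}$$
By Lemma 7 with $x_0=0$, each term is at least $\delta\Delta_a(\omega_i)$. So we may assume (14), the $b_i$ are bounded away from zero, and $\sum_i|v_i|^2$ is bounded. Write
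$$P_N=P_N(0)\,e^{U_N\cdot x}\prod_{i\le N}(1+v_i\cdot x)e^{-v_i\cdot x},\qquad U_N=\sum_{i\le N}v_i.$$
If $M_N\to\infty$ slowly, the product over $i\le M_N$ tends to $\prod_i(1+v_i^*\cdot x)e^{-v_i^*\cdot x}$. The remaining product is $\exp(-\frac12x^TQ_Nx+o(1))$, where $Q_N=\sum_{i>M_N}v_iv_i^T$. Along a subsequence, $Q_N\to Q\succeq0$. Convergence of $P_N$ near $0$ then forces $U_N$ to converge, so $\Phi$ has the form (7).

For fixed $i$, term $i$ of (19) has a limit that is at least $\psi_a(v_i^*)$. By (13) and Lemma 6(a), the terms with $i>M_N$ sum to at least $(\kappa+o(1))\operatorname{tr}Q_N/(2a^{3/2})$. All terms are nonnegative, so (8) is a lower bound for the cost.

Conversely, let $\Phi$ have the form (7). The series in (8) converges because $0\le\psi_a(v)\le\kappa|v|^2/(2a^{3/2})$. By a diagonal argument, it suffices to treat finitely many factors $v_1,\dots,v_M$. Write $Q=\sum_{k=1}^dh_kh_k^T$ and let $n=\lfloor(N-M)/(2d+1)\rfloor$. Use the following nodes:

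- $b_i(1+v_i\cdot x)$ for $i\le M$, where $b_i$ attains $\psi_a(v_i)$;
- $n$ copies of each of the $2d$ functions $1\pm h_k\cdot x/\sqrt{2n}$;
- on all remaining nodes, a block for $c'e^{u'\cdot x}$, where $c'=|c|/\prod_{i\le M}b_i$ and $u'=u-\sum_{i\le M}v_i$.

The second group has product tending to $e^{-x^TQx/2}$ and contributes at most $\kappa\operatorname{tr}Q/(2a^{3/2})$. With (18), the three contributions add up to at most (8) in the limit. ∎

**Proof of Theorem 2.** Start from any subsequence and apply Lemma 8(α) with $x_0=x^1$. Along a further subsequence, (14) holds and $P_N\to\Phi$. By (A1), all $\Phi(x^j)\ne0$, so all $\ell_i^*(x^j)\ne0$. By (14), the numbers $|\ell_i(x^j)|$ are bounded away from zero, uniformly in $i$, $j$ and large $N$. Also $\mu(P_N)\to\mu:=\mu(\Phi)$.

Hence (4) gives $|F_{a_N}'(\omega_{ik})|\le C_1$ at every nonzero weight. As in the gap argument of [6], it follows that
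$$|\omega_{ik}|\le2C_1a_N^{3/2}\quad\text{or}\quad|\omega_{ik}|\ge(2C_1)^{-2}.$$
By (14), there is a fixed $M$ such that, for $i>M$, we have $b_i\geq\frac12$ and all entries of $w_i$ are of the first kind. For large $N$, pruning turns these nodes into the constants $b_i$. Since the initial subsequence was arbitrary, (i) follows.

For $i>M$, equation (4) for the bias gives $\frac12b_i^{1/2}=\sum_j\mu_j+o(1)$, uniformly in $i$. By (14) the bias of the last node tends to $1$. Hence $\sum_j\mu_j=\frac12$, and $b_i\to1$ uniformly for $i>M$. Equation (4) for the input weights and Lemma 6(a) now give
$$v_i=a_N^{3/2}\Big(\frac1\kappa\sum_j\mu_jx^j+o(1)\Big)\quad\text{uniformly for }i>M.$$
This also holds when $a_N=0$. Therefore $\prod_{i>M}(1+v_i\cdot x)\to e^{u\cdot x}$, with $u$ as in (9).

Evaluation at $x^1$ shows that $\prod_{i>M}b_i$ tends to some $c>0$. Thus $\hat P_N\to q=\pm c\prod_{i\le M}\ell_i^*$ and $\Phi=e^{u\cdot x}q$. Equation (4) passes to the limit at each nonzero $\omega_{ik}^*$. Multiplying it by $\omega^*_{ik}$ and summing over $k$ gives $r(\omega_i^*)=2\sum_j\mu_j=1$. This proves (ii).

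If $\tau>0$ and $u=0$, then $\Phi=q$ and $\sum_j\mu_j(q)x^j=0$, contrary to (A3). So $u$ is a nonzero vector in the span of the inputs, and $u\cdot x^j\ne0$ for some $j$. ∎

**Proof of Theorem 3.** Choose a linear form $t(x)$ with distinct values $t_j$ at the inputs. Let $L$ be the polynomial of degree less than $J$ with $L(t_j)=g^{-1}(o^j)$. For large $T$, the polynomial $L(t)+T\prod_j(t-t_j)$ has $J$ real roots, and this provides $q_0$. Since $S_a$ is continuous and coercive, optimal networks exist for $N\ge J$.

Suppose $Na_N^{3/2}\to\tau\in[0,\infty]$. If $\tilde E(\Psi)<\varepsilon$ and $\mathcal C_\tau(\Psi)<\infty$, the sequence supplied by Theorem 1 is eventually feasible. Hence
$$\limsup E(\omega^N)\le G_\tau(\Psi)\qquad\text{whenever }\tilde E(\Psi)<\varepsilon.\tag{20}$$

(i) Put $\underline S=\frac12\log m-2\tau|x^1|^2$. Summing (11) with $x_0=x^1$ gives $\liminf S_N\ge\underline S$. Applied to the sequences of Theorem 1, the same estimate gives $\mathcal C_\tau(\Psi)\ge\underline S$ whenever $\tilde E(\Psi)\le\varepsilon$. The hypothesis on $\lambda$ says that
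$$G_\tau(q_0)<\varepsilon+\lambda\underline S.\tag{21}$$
By (20) with $\Psi=q_0$ and (21), $S_N$ is bounded above and $\limsup\tilde E(P_N)<\varepsilon$. So the constraint is inactive for large $N$, and Theorem 2 applies.

Let $\Phi$ be the limit of a subsequence. By Theorem 1 and (20), $G_\tau(\Phi)\le G_\tau(\Psi)$ whenever $\tilde E(\Psi)<\varepsilon$. If $\tilde E(\Psi)=\varepsilon$, then $G_\tau(\Psi)>G_\tau(q_0)$ by (21). Thus $\Phi$ is a minimizer.

(ii) Suppose $P_N\to\Phi$ along a subsequence, where $\Phi$ is a polynomial. Then $\tilde E(\Phi)\le\varepsilon$, so $\Phi\not\equiv0$. We may assume $Na_N^{3/2}\to\tau\in(0,\infty]$.

Apply part (i) and Theorem 2 to the exact penalty. They give a minimizer $q$ of $G_0$ such that $\tilde E(q)<\varepsilon$ and $(q,\mu(q))$ is a critical pair. The gradient of $u\mapsto G_\tau(e^{u\cdot x}q)$ at $u=0$ is $-\lambda\sum_j\mu_j(q)x^j$, which is nonzero by (A3). So some $\Psi=e^{u\cdot x}q$ has $\tilde E(\Psi)<\varepsilon$ and $G_\tau(\Psi)<G_0(q)$.

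By Theorem 1 and (20), $G_\tau(\Phi)<G_0(q)$. A polynomial of the form (6) has finitely many nonconstant factors, and hence has $u=0$. Therefore $G_\tau(\Phi)=G_0(\Phi)\ge G_0(q)$, a contradiction. ∎

**Proof of Theorem 4.** The first claim follows from $\sum_j\mu_j=\frac12$. For the second we use these standard facts [13]:

- Images of semialgebraic sets under semialgebraic maps are semialgebraic, and such maps have semialgebraic sections.
- A semialgebraic set is a finite union of smooth semialgebraic submanifolds, on each of which a given semialgebraic map is smooth.
- A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial.

Put $t_j=x_1^j$. Fix $M$ and the sign ($+$, $-$ or $0$) of each weight; there are countably many choices. Let $Z$ be the set of triples $(\omega,c,\mu)$ with these signs that define critical pairs and satisfy $\sum_j\mu_jt_j=0$. This set is semialgebraic and does not depend on the targets. Let $\Lambda\subset\mathbb R^{2J}$ be its image under $(\omega,c,\mu)\mapsto(y,\mu)$, where $y_j=q(x^j)$.

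By (1), the condition $\mu=\mu(q)$ means
$$o^j=g(y_j)+\frac{\lambda\mu_j}{y_j\,g'(y_j)}.$$
So the targets violating (A3) lie in countably many $C^1$ images of such sets $\Lambda$. It suffices to show that $\dim\Lambda<J$.

Otherwise $\Lambda$ contains a $J$-dimensional smooth semialgebraic submanifold $\Lambda_0$ on which $\omega$ and $c$ can be chosen smooth and semialgebraic. Put $z_j=\log|y_j|$. On $\Lambda_0$, equation (4) and $r(\omega_i)=1$ give
$$\sum_j\mu_j\,dz_j=\tfrac12\,d\log|c|+\sum_idr(\omega_i)=\tfrac12\,d\log|c|.\tag{22}$$
Hence the symplectic form $\sum_jd\mu_j\wedge dz_j$ vanishes on $\Lambda_0$. Each tangent space has dimension $J$, so it equals its own symplectic complement. Since $\sum_jt_j\,d\mu_j=0$ on $\Lambda_0$, the vector field $\sum_jt_j\,\partial/\partial z_j$ lies in this complement. It is therefore tangent to $\Lambda_0$.

Fix $(y,\mu)\in\Lambda_0$. The semialgebraic fibre $\{y':(y',\mu)\in\Lambda_0\}$ then contains the arc $(y_je^{st_j})_j$ for small $|s|$. No nonzero polynomial vanishes on this arc, because its monomials become exponentials with distinct exponents. So the fibre contains an open ball.

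On that ball, (22) gives $|c|=\text{const}\cdot\prod_j|y_j'|^{2\mu_j}$. A semialgebraic power function has a rational exponent, so every $\mu_j$ is rational. The relations $\sum_j\mu_jt_j=0$ and $\sum_j\mu_j=\frac12$ now contradict the independence of the $t_j$. ∎

**Proof of Theorem 5.** Assume that the first alternative fails. Fix $i$ and put $I=\{k:|\omega_{ik}|<a\}$.

We first count the large weights by the usual second-order argument (cf. [6]). If more than $J$ indices lay outside $I$, some $h\ne0$ supported on them would satisfy $Xh=0$. Moving $\omega_i$ along $h$ leaves $\tilde E$ unchanged, while the penalty has a negative second derivative. This is impossible at a local minimizer, so $|I|\ge p-J\ge J$.

Put $\nu_j=\mu_j/\ell_i(x^j)$ and $\zeta_j=\ell_i(x^j)-\hat\ell_i(x^j)$. By (4) and Lemma 6(a), for $k\in I$,
$$\omega_{ik}=\beta_ka^{3/2}(X^T\nu)_k\quad\text{with }\tfrac45\le\beta_k\le2.$$
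Therefore
$$\nu\cdot\zeta\ge\tfrac45\sigma^2a^{3/2}|\nu|^2,\qquad|\zeta|\le2\|X\|^2a^{3/2}|\nu|.$$
We have $|\zeta_j/\ell_i(x^j)|\le\gamma\le\sigma^2/(8\|X\|^2)\le\frac18$, and $|\log(1-z)+z|\le z^2$ for $|z|\le\frac12$. Also $|\ell_i(x^j)|\le\sqrt p\,\|X\|W$. Hence
$$\sum_j\mu_j\log\frac{\ell_i(x^j)}{\hat\ell_i(x^j)}\ge\nu\cdot\zeta-\gamma|\nu||\zeta|\ge\frac{\sigma^2a^{3/2}|\nu|^2}{2}\ge\frac{\sigma^2a^{3/2}|\mu|^2}{2p\|X\|^2W^2}.$$
Let $R$ be the left side of (10). Summing over the nodes gives
$$\sqrt J\,|\mu|\,R\ge\frac{\sigma^2Na^{3/2}|\mu|^2}{2p\|X\|^2W^2}.\tag{23}$$
Since $\hat\ell_i\not\equiv0$, we have $W\ge a$. For a node containing a weight of modulus $W$, equation (4) gives
$$\sqrt J\,|\mu|\ge\sum_j\mu_j=\sum_k\omega_{ik}F_a'(\omega_{ik})\ge\tfrac12W^{1/2}.$$
Combining this with (23) proves (10). ∎

## 5. Conclusions

Under (A1) and (A2), and for small $\lambda$, the exact $L_{1/2}$ penalty selects the order of a Pi-sigma network: the optimal degree stays bounded however many nodes are supplied. For generic data, a smoothing with $a\to0$ preserves the limit problem exactly when $Na^{3/2}\to0$. At the critical scale, the weights that appear negligible carry the exponential factor (9), and deleting them changes the outputs on the training set.

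These results concern stationary points and minimizers, so they do not depend on the learning rate or the momentum rule. We have not determined which stationary point a given training run reaches.
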